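\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rat}{rat}

\title{Minimax Exponents for Replicating Instrumental Variable Estimates\\ When Only the Compliers Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Instrumental variable estimates have been argued to be easier to replicate than population average effects because only the compliers of two studies need to overlap. We determine the statistical price of this relaxation. We consider a binary, monotone instrument with known propensity score, a bounded outcome, covariates in $[0,1]^d$ with densities bounded above, and an overall complier share bounded below. The density ratio of the two complier populations is bounded, but the sampling weights may be infinite and compliance may vanish in some strata. The answer depends on which functions are smooth. If the treatment and outcome regressions have H\"older smoothness $s$, the minimax error for the transported local average treatment effect is $N^{-s/(2s+d)}$ up to logarithms. Uniform root-$N$ estimation is then impossible for every $s$, even with known sampling weights. If instead the complier effect and the complier density ratio have smoothness $a$ and $b$, the minimax error is $N^{-\min\{1/2,(a+b)/d\}}$ up to logarithms, with no smoothness required of the sampling weights or of compliance. When $a,b>0$ and $a+b>d/2$, our estimator is uniformly root-$N$ consistent and its Wald intervals are asymptotically valid at each fixed non-degenerate law.
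\end{abstract}

\section{Introduction}

Agreement between independent cohorts is one of the few checks available for an observational causal estimate. In Mendelian randomization (MR), for example, a variant that raises triglycerides may serve as an instrumental variable (IV) for their effect on cognitive decline, first in one cohort and then in another. Two valid analyses can nevertheless disagree because the cohorts differ in their effect modifiers. The usual remedy is to reweight one cohort toward the other.\citep{cole} This requires positivity: each kind of subject in the target must be adequately represented in the cohort being reweighted. When positivity fails, analysts typically accept slower convergence,\citep{khan} change the target population,\citep{crump} or extrapolate.\citep{extrap}

Zawadzki and Gillen (2024) suggested that an IV analysis offers another route.\citep{zg} The local average treatment effect (LATE) describes only the compliers,\citep{imbens} so it should suffice that the compliers of the two studies overlap. Their formal analysis, however, retains positivity for the whole population and assumes that every stratum contains compliers. They also observe that the double robustness of their estimator does not extend to the sampling weights. This leaves a basic question open: how accurately can an IV estimate be replicated if overlap really is assumed for the compliers alone?

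If the probability of compliance is bounded away from zero, overlap of the compliers is equivalent to overlap of the cohorts. The relaxation therefore has content only when some strata contain almost no compliers. Since compliers cannot be recognized individually, these strata carry little signal while their always-takers and never-takers continue to supply noise. We face a covariate shift problem between two latent populations, whose densities may vanish in unknown places and are observed only through signed weights.\citep{abadie}

Reweighting strata-specific LATEs toward another complier population is due to Angrist and Fern\'andez-Val (2013).\citep{afv} Related work transports complier effects across sites,\citep{rudolph} extrapolates them to the whole population,\citep{aronow,wang} and tests their equality across studies.\citep{armendariz} To our knowledge, none of this work gives optimal rates under complier overlap alone. For ordinary treatment effects, Robins et al.\ showed that the threshold for root-$N$ estimation lies where the smoothness indices of the two nuisance functions sum to $d/2$.\citep{robins08,robins09} Liu et al.\ attain root-$N$ estimation above this threshold without smoothness of the covariate density.\citep{liu} Their construction inverts a well-conditioned Gram matrix, and in our problem the complier Gram matrix can be arbitrarily close to zero. Balancing estimators avoid modeling the weights when the regression lies in a Donsker class, but start from a population whose members are observed.\citep{hirshberg}

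In the current work, we find the minimax exponents under complier overlap, assuming a binary monotone IV with known propensity score, a bounded outcome, bounded covariate densities, and an overall complier share bounded below. There are two main results. First, when smoothness is placed on the complier effect and the complier density ratio, the threshold of Robins et al.\ survives without any lower bound on covariate densities or strata-specific compliance. Either function may be arbitrarily rough if the other is smooth enough, so robustness extends to the weights. Second, when smoothness is placed on the regressions that double machine learning (ML) ordinarily fits,\citep{dml,zg} no finite order of smoothness permits uniform root-$N$ estimation, and a plug-in estimator is optimal up to logarithms.

We begin with the estimand and the assumptions. We then construct the estimator and give its rate and limiting distribution. Following this, we state the impossibility result and extend the estimator to unknown instrument propensity scores. All proofs are in the Appendix.

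\section{Notation and Set-Up}

Two independent studies $g\in\{A,B\}$ each supply $N=5n\ge 20$ i.i.d.\ copies of $(X,Z,D,Y)$, where the IV $Z$ and treatment $D$ are binary and $X\in[0,1]^d$ has law $P_g$. Potential treatments are $D(z)$, and the potential outcomes $Y(0),Y(1)$ lie in $[0,1]$. Within a study, let $e(X)=P(Z=1|X)$ be the instrument propensity score (IPS), $m_z(X)=E[D|X,Z=z]$, and $\mu_z(X)=E[Y|X,Z=z]$. Write $\delta_g=m_1-m_0$ and $\gamma_g=\mu_1-\mu_0$ for the contrasts in study $g$, and define the complier measure $Q_g(dx)=\delta_g(x)P_g(dx)$. For a fixed constant $L\ge2$, we assume:
\begin{align*}
&\textbf{Assumption 1 (Valid IV): } Y=Y(D),\ D=D(Z),\ D(1)\ge D(0),\ Z\perp\{Y(0),Y(1),D(0),D(1)\}\,|\,X\\
&\textbf{Assumption 2 (Known IPS): } e \text{ is known and } 1/L\le e\le 1-1/L \text{ in each study}\\
&\textbf{Assumption 3 (Bounded Densities): } P_A \text{ and } P_B \text{ have Lebesgue densities at most } L\\
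&\textbf{Assumption 4 (Relevance on Average): } \kappa:=Q_A([0,1]^d)\ge 1/L\\
&\textbf{Assumption 5 (Complier Positivity): } dQ_A=\omega\,dQ_B \text{ with } 0\le\omega\le L
\end{align*}
By Assumption 1, $\delta_g(x)$ is the probability of being a complier, and $\beta=\gamma_B/\delta_B\in[-1,1]$ is the strata-specific LATE of study B, defined $Q_B$-almost everywhere.\citep{abadie} We call $\omega$ the complier weight. Our estimand is the transported LATE
\begin{equation}\label{eq:psi}
\psi=\frac{\theta}{\kappa},\qquad \theta=\int\beta\,dQ_A=\int\beta\omega\,dQ_B .
\end{equation}
It is the value that study B predicts for the LATE $\beta^A_{LATE}$ of study A. The two coincide when the studies have equal strata-specific LATEs. We do not impose this equality, since a replication is meant to examine it. The Wald ratio estimates $\beta^A_{LATE}$ at rate $N^{-1/2}$, and $\beta^A_{LATE}=0$ in all our lower bound constructions. Hence our minimax bounds also hold for the replication gap $\beta^A_{LATE}-\psi$.

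The survey weighted LATE of Zawadzki and Gillen uses $w=dP_A/dP_B$ in place of $\omega$ and equals $\int\beta\delta_B\,dP_A/\int\delta_B\,dP_A$. It agrees with $\psi$ when $\delta_A$ and $\delta_B$ are proportional, but not in general. For example, let $P_A$ be uniform on $[0,1]$, let $P_B$ have density $2x$, and take $\delta_A=x^2/2$, $\delta_B=x/2$, and complier effect $x$ in both studies. Then $\omega=1/2$ and $\psi=\beta^A_{LATE}=3/4$. In contrast, $w=1/(2x)$ has infinite variance and the survey weighted LATE is $2/3$. Assumption 5 even allows strata of study A to be absent from study B, provided that they contain no compliers.

For $s>0$, let $\mathcal H^s$ be the H\"older ball of functions on $[0,1]^d$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, with those of highest order H\"older continuous of exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\mathcal H^0$ contain all measurable functions bounded by $L$. Writing $\mathcal P$ for the pairs of laws satisfying Assumptions 1--5, we compare
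\begin{align*}
\mathcal P_{comp}(a,b)&=\{\text{members of }\mathcal P\text{ for which }\beta,\omega\text{ agree }Q_B\text{-a.e.\ with functions in }\mathcal H^a,\mathcal H^b\},\\
\mathcal P_{reg}(s)&=\{\text{members of }\mathcal P\text{ with }m_0,m_1,\mu_0,\mu_1\in\mathcal H^s\text{ in both studies}\}.
\end{align*}
The minimax risk over a class is $\mathcal R_N=\inf_{\hat\psi}\sup\{E(\hat\psi-\psi)^2\}^{1/2}$. Constants $c,C>0$ depend only on $d$, $L$, the smoothness indices, and the degree $\ell$ chosen below. Lower bounds require $L$ to exceed a constant depending on $d$ and the smoothness indices.

Finally, let $\rat(u,v)$ be $u/v$ truncated to $[-1,1]$, with $\rat(u,0)=0$. This value minimizes $|u-tv|$ over $|t|\le1$. By the triangle inequality, for $|t|\le1$ and $v\ge0$,
\begin{equation}\label{eq:ratio}
v\,|\rat(\hat u,\hat v)-t|\le 2\big(|\hat u-tv|+|\hat v-v|\big).
\end{equation}

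\section{Nonparametric Estimation of the Transported LATE with Unknown Complier Weights}

Let $\hat m_z,\hat\mu_z$ be any $[0,1]$-valued ML fits from an independent part of a study, and put $H=Z/e(X)-(1-Z)/\{1-e(X)\}$. The pseudo-outcomes
\begin{equation}\label{eq:pseudo}
W=H\{D-\hat m_Z(X)\}+\hat m_1(X)-\hat m_0(X),\qquad V=H\{Y-\hat\mu_Z(X)\}+\hat\mu_1(X)-\hat\mu_0(X)
\end{equation}
are bounded by $K=L+1$. Whatever the quality of the fits, $E[W|X]=\delta_g(X)$ and $E[V|X]=\gamma_g(X)$. We use them to build estimators of $\beta$ and $\omega$ that have small bias and never divide by an estimate of $\delta_B$. There are two ingredients.

The first is an interpolation rule that may abstain. Fix an integer $\ell\ge0$ and let $\phi(x)\in\mathbb R^r$ list the monomials of degree at most $\ell$. A finite set $S$ \emph{covers} $x$ if there are coefficients with
\begin{equation}\label{eq:cover}
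\sum_{y\in S}c_y\phi(y)=\phi(x),\qquad \sum_{y\in S}|c_y|\le 2r .
\end{equation}
In that case, $c_y(x;S)$ denotes the solution minimizing $\sum|c_y|$. Ties are broken by lexicographically minimizing the positive and negative parts of the $c_y$, listed in lexicographic order of $y$. If $S$ does not cover $x$, all $c_y(x;S)$ are zero.

The second ingredient lets us apply this rule as though we had sampled compliers. Given subjects $1,\dots,q$ of study B, a rate $\pi\in(0,1]$, and a function $T$ of finite sets, define the signed average
\begin{equation}\label{eq:thin}
\langle T(S)\rangle=\sum_{\mathcal S\subseteq\{1,\dots,q\}}T(\{X_i:i\in\mathcal S\})\prod_{i\in\mathcal S}\pi W_i\prod_{i\notin\mathcal S}(1-\pi W_i).
\end{equation}
Given the covariates, its mean is that of $T$ applied to a random subsample of the compliers. This combines complier weighting in the manner of Abadie with signed subsampling in the manner of Good and Toulmin.\citep{abadie,good}

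Let $\mathcal D_j$ be the partition of $[0,1]^d$ into $k_j=2^{jd}$ equal cubes, and set
\begin{equation}\label{eq:tuning}
\epsilon_j=(j+1)^{-2},\qquad n_j=\frac{\epsilon_jn}{4},\qquad \pi_j=\frac{\epsilon_j}{12K}\sqrt{\frac{k_j}{2Ln_j}},\qquad J=\max\{j:k_j\le n_j\}.
\end{equation}
The following procedure interpolates, in effect, in the smallest cube whose sampled compliers cover $x$. As in Newey and Robins (2018), the two nuisance functions are fitted on different folds.\citep{newey}

\begin{definition}[Complier Interpolation Procedure for Two Studies]\label{def:proc}
To estimate $\psi$:
\begin{enumerate}
\item Split the studies into folds $A_1,\dots,A_5$ and $B_1,\dots,B_5$ of size $n$. Fit $\hat m_z,\hat\mu_z$ on $A_1$ and $B_1$, and compute $W,V$ on the other folds.
\item Given a design fold, a response fold, and a response $U$, set $\hat f_{-1}=0$. For $j=0,\dots,J$:
\begin{enumerate}
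\item Take an independent Poisson$(n_j)$ number of unused subjects from each of the two folds.
\item For $x\in I\in\mathcal D_j$, form Eq.~\ref{eq:thin} at rate $\pi_j$ from the design subjects just taken that lie in $I$, and let
\[
\hat F_j(x)=\big\langle 1\{S\text{ does not cover }x\}\big\rangle,\qquad
\hat G_j(x)=\pi_j\sum_{i}U_i\,\big\langle c_{X_i}(x;S\cup\{X_i\})\big\rangle,
\]
where $i$ runs over the response subjects just taken that lie in $I$.
\item Update $\hat f_j=\hat G_j+\hat F_j\hat f_{j-1}$.
\end{enumerate}
\item Let $\hat\beta$ be $\hat f_J$ for design fold $B_2$, response fold $B_3$, and $U=V$. Let $\hat\omega$ be $\hat f_J$ for design fold $B_4$, response fold $A_2$, and $U=W$.
\item With $\mathbb P_A,\mathbb P_B$ the empirical measures of $A_5,B_5$, compute
\[
\hat\theta=\mathbb P_A\{W\hat\beta(X)\}+\mathbb P_B\big[\hat\omega(X)\{V-W\hat\beta(X)\}\big],\qquad \hat\kappa=\mathbb P_AW,\qquad \hat\psi=\rat(\hat\theta,\hat\kappa).
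\]
If a fold runs out of subjects in Step 2, set $\hat\psi=0$.
\end{enumerate}
\end{definition}

For fixed $d$ and $\ell$, the procedure takes polynomially many arithmetic operations in $N$ (Section~\ref{sec:comp}). It uses $L$ and $\ell$, but not $a$ or $b$.

\begin{theorem}[Minimax Exponent with Smooth Complier Functions]\label{thm:rate}
Let $0\le a,b\le\ell+1$ and $\varrho=\min\{1/2,(a+b)/d\}$. Then:
\begin{enumerate}
\item Uniformly over $\mathcal P_{comp}(a,b)$, the estimator in Definition~\ref{def:proc} satisfies $\{E(\hat\psi-\psi)^2\}^{1/2}\le CN^{-\varrho}\log^4N$.
\item If $a,b>0$ and $a+b>d/2$, this bound improves to $CN^{-1/2}$.
\item For large $N$, $\mathcal R_N\{\mathcal P_{comp}(a,b)\}\ge c\max\{N^{-1/2},\,N^{-(a+b)/d}/\log^2N\}$, even if $P_A$ and $P_B$ are known to be uniform.
\end{enumerate}
\end{theorem}

Taking $b=0$ gives a root-$N$ rate, up to logarithms, for completely arbitrary bounded complier weights once $a\ge d/2$. Taking $a=0$ gives the same for an arbitrary complier effect once $b\ge d/2$. Part 2 and Chebyshev's inequality yield conservative confidence intervals of length $O(N^{-1/2})$ that are valid uniformly over the class. For intervals based on an estimated variance, let $\hat\sigma^2$ be the sample variance of $W(\hat\beta-\hat\psi)/\hat\kappa$ on $A_5$ plus that of $\hat\omega(V-W\hat\beta)/\hat\kappa$ on $B_5$.

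\begin{theorem}[Inference for the Transported LATE]\label{thm:clt}
Fix a member of $\mathcal P_{comp}(a,b)$ and suppose that:
\begin{enumerate}
\item $0<a,b\le\ell+1$ and $a+b>d/2$.
\item $|\psi|<1$ and, in study B, $E[\omega(X)\delta_B(X)\Var\{Y-\beta(X)D\,|\,X,Z\}]>0$.
\end{enumerate}
Then $\hat\sigma=O_P(1)$ and $n^{1/2}(\hat\psi-\psi)/\hat\sigma\overset{d}{\to}N(0,1)$. Suppose also that:
\begin{enumerate}
\setcounter{enumi}{2}
\item In each study, $\delta_g(X)>0$ a.s.\ and the fits $\hat m_z,\hat\mu_z$ are consistent in $L_2(P_g)$.
\end{enumerate}
Then the average $\bar\psi$ of $\hat\psi$ over the five cyclic rotations of the folds satisfies $N^{1/2}(\bar\psi-\psi)\overset{d}{\to}N(0,E_A\Gamma_A^2+E_B\Gamma_B^2)$, where
\begin{align*}
\Gamma_A&=\kappa^{-1}\{\beta(X)-\psi\}\big[H\{D-m_Z(X)\}+\delta_A(X)\big],\\
\Gamma_B&=\kappa^{-1}\omega(X)H\big[Y-\mu_Z(X)-\beta(X)\{D-m_Z(X)\}\big].
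\end{align*}
\end{theorem}

Under Conditions 1 and 2, and with $z_{1-\alpha/2}$ the standard normal quantile, the interval
\[
\hat\psi\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt n
\]
has pointwise asymptotic level $1-\alpha$, even when part of study A lies outside the support of study B. The pair $(\Gamma_A,\Gamma_B)$ is the non-parametric influence function obtained by differentiating Eq.~\ref{eq:psi} under strict positivity and uniformly positive compliance. Thus Condition 3 recovers the usual efficient variance formula. It requires no rate for the ML fits, and a universally consistent regression method suffices.

\section{Limits of Replication with Smooth Regression Functions}

An analyst would ordinarily fit $m_z$ and $\mu_z$, form the ratio $\beta$, and rely on the influence function to reduce the error to second order. Since $\Gamma_A$ and $\Gamma_B$ are uniformly bounded over $\mathcal P$, one might expect this to succeed once the regressions are sufficiently smooth. The next theorem rules this out, for that estimator and for every other.

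\begin{theorem}[Failure of Root-$N$ Estimation at Every Smoothness]\label{thm:neg}
The following bounds hold, and the lower bounds persist when $P_A$ and $P_B$ are known to be uniform:
\begin{enumerate}
\item For every $s>0$ and large $N$,
\[
\frac{c}{\log^2N}\Big(\frac{\log N}{N}\Big)^{s/(2s+d)}\le\mathcal R_N\{\mathcal P_{reg}(s)\}\le C\Big(\frac{\log N}{N}\Big)^{s/(2s+d)} .
\]
The upper bound is attained by a plug-in estimator that uses no sampling or complier weights.
\item There are fixed functions $m_z^0,\mu_z^0$ with the following property. For every $N$ and $\varepsilon\in(0,1/2]$, the minimax risk is at least $c\varepsilon$ over the members of $\mathcal P$ whose regressions lie within $\varepsilon$ of $m_z^0,\mu_z^0$ in supremum norm.
\end{enumerate}
\end{theorem}

Part 2 uses the structure-agnostic formulation of Balakrishnan et al.\citep{bkw} If all that is known about ML fits is that their error is at most $\varepsilon$, no bias correction can guarantee an error of order $\varepsilon^2$.

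The two main theorems differ for a simple reason. Smooth functions $\delta_A$, $\delta_B$, and $\gamma_B$ can all be of order $h^s$ on a region where their ratios oscillate by a constant amount over distance $h$. Whether the oscillations of $\beta$ and $\omega$ are aligned affects $\psi$ at order $h^s$, and the noise from non-compliers conceals the alignment. Smoothness of $\beta$ and $\omega$ limits these oscillations directly.

\section{Extension to Unknown Instrument Propensity Scores}

Suppose that the IPS obeys the bounds in Assumption 2 but is unknown. Fit $\hat e\in[1/L,1-1/L]$ on the first fold of each study and use it in Eq.~\ref{eq:pseudo}. Then replace each $W$ and $V$, independently, by a random variable in $\{-8K,8K\}$ having that value as its mean, and use $8K$ for $K$ in Eq.~\ref{eq:tuning}.

\begin{corollary}[Rates with an Estimated IPS]\label{cor:ips}
Consider a sequence of laws in $\mathcal P_{comp}(a,b)$ with $0\le a,b\le\ell+1$. If in both studies
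\[
\|\hat e-e\|_{L_4(P_g)}\max_{z}\big(\|\hat m_z-m_z\|_{L_4(P_g)},\|\hat\mu_z-\mu_z\|_{L_4(P_g)}\big)=O_P(N^{-1/2}),
\]
then the rates in Parts 1 and 2 of Theorem~\ref{thm:rate} hold in probability for the modified estimator.
\end{corollary}

We do not claim Theorem~\ref{thm:clt} for this modification.

\section{Discussion}

Overlap among compliers can replace overlap between cohorts when an IV estimate is replicated. Whether this costs precision depends on where the remaining assumptions are placed. Smoothness of the complier effect and complier weight preserves the classical threshold for root-$N$ inference, while smoothness of the observable regressions does not give root-$N$ inference at any order. This is a minimax reason to model the LATE curve directly, as Ogburn et al.\ (2015) do within one study,\citep{ogburn} and to treat the weights in the same way.

Several limitations remain. We have not determined the logarithmic factors, including those at $a+b=d/2$ and at $\min(a,b)=0$. The Wald intervals are justified pointwise, and only the conservative intervals are shown to be uniform. Our procedure was designed to establish what is attainable: its running time is a polynomial of high degree when $\ell$ is large, and we have not studied its finite-sample performance. Finally, complier overlap does not rule out unmeasured effect modifiers, which remain a possible explanation for any gap between $\beta^A_{LATE}$ and $\psi$.

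\section{Appendix}

\subsection{Proof of Theorem \ref{thm:rate}, Parts 1 and 2}

We first analyze one cube, then combine the levels, and finally bound the second-order remainder. Throughout, we condition on $A_1,B_1$, write $Q=Q_B$, and use the H\"older versions of $\beta$ and $\omega$. Since $\sum_jn_j<n/2$, a fold runs out with probability at most $Ce^{-cn}$. As $|\hat\psi-\psi|\le2$, we may analyze the procedure with an unlimited supply of subjects in Step 2. The subjects used in different folds, levels, and cubes then form independent Poisson processes.

We use two standard facts for a Poisson process $\Pi$ with finite intensity measure $\nu$ (Last and Penrose, Theorems 4.1 and 18.7).\citep{last} The Mecke equation states that $E\sum_{o\in\Pi}h(o,\Pi)=\int Eh(o,\Pi\cup\{o\})\,\nu(do)$ for bounded $h$. The Poincar\'e inequality states that $\Var\Phi\le\int E(\nabla_o\Phi)^2\nu(do)$ for square-integrable $\Phi=\Phi(\Pi)$, where $\nabla_o\Phi$ is the change caused by adding the point $o$.

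\begin{lemma}\label{lem:four}
If the total intensity is at most $\Lambda$ with $\Lambda\ge1$, $E\Phi^4<\infty$, and $\|\nabla_o\Phi\|_4\le\rho$ for all $o$, then $\|\Phi-E\Phi\|_4\le3\rho\sqrt\Lambda$.
\end{lemma}
\begin{proof}
Center $\Phi$ and put $u=\|\Phi\|_4^2$ and $v=\Lambda\rho^2$. The Poincar\'e inequality gives $E\Phi^2\le v$. Since $\nabla_o(\Phi^2)=\nabla_o\Phi\,(2\Phi+\nabla_o\Phi)$, it also gives $\Var(\Phi^2)\le v(8u+2\rho^2)$. Thus $u^2\le 8uv+3v^2$, which implies $u\le9v$.
\end{proof}

Let $(f,s)$ stand for either $(\beta,a)$ or $(\omega,b)$. In both cases, $E[U|X=y]$ times the covariate law of the response fold is $f(y)Q(dy)$. Put $F_j=E\hat F_j$, $G_j=E\hat G_j$, and
\[
\lambda_j=n_j\pi_j\asymp(j+1)^{-3}\sqrt{nk_j}.
\]

\begin{lemma}\label{lem:cube}
For $j\le J$ and $x\in I\in\mathcal D_j$:
\begin{enumerate}
\item $0\le F_j(x)\le1$ and $\int_IF_j\,dQ\le r/\lambda_j$.
\item $|G_j(x)-\{1-F_j(x)\}f(x)|\le C2^{-js}\{1-F_j(x)\}$.
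\item $\|\hat F_j(x)-F_j(x)\|_4+\|\hat G_j(x)-G_j(x)\|_4\le C\epsilon_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Eq.~\ref{eq:thin} is multilinear in the $W_i$, which are independent given the covariates. Taking its conditional mean replaces $\pi_jW_i$ by the probability $\pi_j\delta_B(X_i)\in[0,1]$. By Poisson thinning,
\begin{equation}\label{eq:unbiased}
E\langle T(S)\rangle=ET(\Pi)
\end{equation}
for bounded $T$, where $\Pi$ is a Poisson process on $I$ with intensity $\lambda_jQ$.

In particular, $F_j(x)$ is the probability that $\Pi$ does not cover $x$. By the Mecke equation, $\lambda_j\int_IF_j\,dQ$ is the expected number of points of $\Pi$ not covered by the other points. Among the vectors $\phi(y)$, $y\in\Pi$, choose a basis of their span with maximal volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$ in this basis. Only the at most $r$ basis points can therefore be uncovered, which proves Part 1. (The basis is a barycentric spanner,\citep{awerbuch} and the count is a standard leave-one-out argument.\citep{gartner})

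For a fixed finite set $\mathcal E\subset I$, let $\hat G^{\mathcal E}$ be $\hat G_j(x)$ with $S\cup\mathcal E$ in place of $S$. Eq.~\ref{eq:unbiased} and the Mecke equation give
\begin{equation}\label{eq:mecke}
E\hat G^{\mathcal E}=\lambda_j\int_IE\,c_y(x;\Pi\cup\mathcal E\cup\{y\})f(y)\,Q(dy)=E\sum_{y\in\Pi}c_y(x;\Pi\cup\mathcal E)f(y).
\end{equation}
Take $\mathcal E=\emptyset$. The last sum is zero when $\Pi$ does not cover $x$. Otherwise it is within $C2^{-js}$ of $f(x)$, because Eq.~\ref{eq:cover} reproduces the Taylor polynomial of $f$ at $x$; for $s=0$, boundedness suffices. This proves Part 2.

For Part 3, the design and response subjects in $I$ have total intensity at most $\Lambda=2Ln_j/k_j\ge1$, and $\pi_jK\sqrt\Lambda=\epsilon_j/12$. Given a bounded $T$, write $\hat T^{\mathcal E}=\langle T(S\cup\mathcal E)\rangle$ and $u=\sup_{\mathcal E}\|\hat T^{\mathcal E}\|_4$. This is finite because $|\hat T^{\mathcal E}|\le\|T\|_\infty(1+2K)^q$ with $q$ Poisson. Adding a design subject $(y,w)$ changes $\hat T^{\mathcal E}$ by
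\begin{equation}\label{eq:addone}
\pi_jw\big(\hat T^{\mathcal E\cup\{y\}}-\hat T^{\mathcal E}\big).
\end{equation}
Lemma~\ref{lem:four} gives $\|\hat T^{\mathcal E}-E\hat T^{\mathcal E}\|_4\le\epsilon_ju/2$, and Eq.~\ref{eq:unbiased} gives $|E\hat T^{\mathcal E}|\le\|T\|_\infty$. Hence $u\le2\|T\|_\infty$, and the claim for $\hat F_j$ follows.

Similarly, $v=\sup_{\mathcal E}\|\hat G^{\mathcal E}\|_4$ is finite, and $|E\hat G^{\mathcal E}|\le2rL$ by Eq.~\ref{eq:mecke}. Adding a design subject changes $\hat G^{\mathcal E}$ as in Eq.~\ref{eq:addone}, by at most $2\pi_jKv$ in $L_4$. Adding a response subject changes it by $\pi_jU$ times the signed average of a function bounded by $2r$, hence by at most $4r\pi_jK$ in $L_4$. Lemma~\ref{lem:four} yields $\|\hat G^{\mathcal E}-E\hat G^{\mathcal E}\|_4\le\epsilon_j(v/2+r)$. Thus $v\le4rL+2r$, and the claim for $\hat G_j$ follows.
\end{proof}

Define $R_j=\prod_{i=j+1}^JF_i$, so that $0\le R_{-1}\le R_0\le\dots\le R_J=1$. For $0\le j\le J$ and $I\in\mathcal D_j$,
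\begin{equation}\label{eq:mass}
\int_IR_j\,dQ\le C/\lambda_j .
\end{equation}
For $j<J$, this follows from $R_j\le F_{j+1}$ and Lemma~\ref{lem:cube} on the $2^d$ subcubes of $I$. For $j=J$, it follows from $Q(I)\le L/k_J\le C/n_J$. Summing over cubes, we may write
\begin{equation}\label{eq:q}
q_j:=\int R_j\,dQ=u_j(j+1)^3\sqrt{k_j/n},\qquad 0\le u_j\le C.
\end{equation}
For each $x$, let $\iota_x\in\{0,\dots,J\}$ be an auxiliary random variable with $P(\iota_x\le j)=R_j(x)$. Write $x\sim_jy$ when $x$ and $y$ share a cube of $\mathcal D_j$.

\begin{lemma}\label{lem:levels}
Let $\hat f=\hat f_J$ and $\mathsf b_f=E\hat f-f$. For all $x,y$, we have $\|\hat f(x)\|_4\le C$,
\[
|\mathsf b_f(x)|\le CE2^{-s\iota_x},\qquad
|\Cov\{\hat f(x),\hat f(y)\}|\le C\sum_{j=0}^J\epsilon_j^2R_j(x)R_j(y)1\{x\sim_jy\}.
\]
\end{lemma}
\begin{proof}
The levels are independent, so $E\hat f_j-f=F_j(E\hat f_{j-1}-f)+G_j-(1-F_j)f$. By Lemma~\ref{lem:cube} and induction, $|E\hat f_j-f|\le C$. Unrolling the recursion and using $R_j(1-F_j)=R_j-R_{j-1}$ gives
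\[
|\mathsf b_f|\le LR_{-1}+C\sum_{j=0}^J2^{-js}(R_j-R_{j-1}),
\]
which implies the bias bound. Next,
\[
\hat f_j-E\hat f_j=F_j(\hat f_{j-1}-E\hat f_{j-1})+\eta_j,\qquad \eta_j=\hat G_j-G_j+(\hat F_j-F_j)\hat f_{j-1}.
\]
With $v_j=\sup_x\|\hat f_j(x)-E\hat f_j(x)\|_4$, independence and Lemma~\ref{lem:cube} give $\|\eta_j(x)\|_4\le C\epsilon_j(1+v_{j-1})$. Hence $1+v_j\le(1+C\epsilon_j)(1+v_{j-1})$. Since $\sum_j\epsilon_j<\infty$, we obtain $v_j\le C$ and $\|\eta_j(x)\|_4\le C\epsilon_j$. Finally, $\hat f-E\hat f=\sum_jR_j\eta_j$. Given the coarser levels, $\eta_j$ has mean zero and is independent across the cubes of $\mathcal D_j$. This gives the covariance bound.
\end{proof}

\begin{lemma}\label{lem:rem}
The remainder $\mathsf R=\int(\hat\beta-\beta)(\hat\omega-\omega)\,dQ$ satisfies
\[
nE\mathsf R^2\le C\Big\{\sum_{i=0}^Ju_i(i+1)^32^{i(d/2-a-b)}\Big\}^2+C\sum_{i=0}^Ju_i(i+1)^2\big(2^{-ia}+2^{-ib}+\epsilon_i^2\big).
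\]
\end{lemma}
\begin{proof}
Let $\Sigma_\beta,\Sigma_\omega$ be the covariance kernels of $\hat\beta,\hat\omega$. As these estimators are independent,
\[
E\mathsf R^2=\iint\{\mathsf b_\beta(x)\mathsf b_\beta(y)+\Sigma_\beta(x,y)\}\{\mathsf b_\omega(x)\mathsf b_\omega(y)+\Sigma_\omega(x,y)\}\,Q(dx)Q(dy).
\]
Two non-increasing functions of $\iota_x$ have non-negative covariance. Lemma~\ref{lem:levels} therefore gives
\begin{align*}
|\mathsf b_\beta\mathsf b_\omega|(x)&\le CE2^{-(a+b)\iota_x}\le C\sum_i2^{-i(a+b)}R_i(x),\\
\mathsf b_\omega(x)^2R_j(x)&\le CE\big[2^{-b\iota_x}1\{\iota_x\le j\}\big]\le C\sum_{i\le j}2^{-ib}R_i(x).
\end{align*}
The product of the two bias terms thus contributes at most $C(\sum_i2^{-i(a+b)}q_i)^2$. By Cauchy--Schwarz and Eq.~\ref{eq:mass}, the term pairing $\Sigma_\beta$ with $\mathsf b_\omega$ is at most
\[
C\sum_j\epsilon_j^2\sum_{I\in\mathcal D_j}\Big(\int_I|\mathsf b_\omega|R_j\,dQ\Big)^2\le C\sum_j\frac{\epsilon_j^2}{\lambda_j}\int\mathsf b_\omega^2R_j\,dQ\le C\sum_{i\le j}2^{-ib}q_i\frac{\epsilon_j^2}{\lambda_j}.
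\]
The symmetric term has the same bound with $a$ for $b$. Since the partitions are nested, the product of the covariances contributes at most
\[
C\sum_{i\le j}\epsilon_i^2\epsilon_j^2\sum_{I\in\mathcal D_j}\Big(\int_IR_iR_j\,dQ\Big)^2\le C\sum_{i\le j}\epsilon_i^2q_i\frac{\epsilon_j^2}{\lambda_j}.
\]
To finish, use $\sum_{j\ge i}\epsilon_j^2/\lambda_j\le C(i+1)^{-1}(nk_i)^{-1/2}$ and substitute Eq.~\ref{eq:q}.
\end{proof}

Given the training folds, $\hat\theta$ has mean $\int\{\hat\beta\omega+\hat\omega(\beta-\hat\beta)\}\,dQ=\theta-\mathsf R$. Its conditional variance has expectation at most $C/n$, by Lemma~\ref{lem:levels}. Also $E(\hat\kappa-\kappa)^2\le C/n$. Eq.~\ref{eq:ratio} and Assumption 4 now give
\[
E(\hat\psi-\psi)^2\le C(n^{-1}+E\mathsf R^2).
\]
If $a,b>0$ and $a+b>d/2$, both sums in Lemma~\ref{lem:rem} are bounded, which proves Part 2. In general, $2^{Jd}\le n$, so the first sum is at most $Cn^{1/2-\varrho}\log^4N$ and the second is at most $C\log^3N$. This proves Part 1. \qed

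\subsection{Proof of Theorem \ref{thm:clt}}

We show that the remainder is negligible at a fixed law, and then apply the central limit theorem conditionally on the training folds.

\begin{lemma}\label{lem:fixed}
For fixed $Q$ and $j$, the $Q$-essential supremum of $F_j$ is $o(n^{-1/2})$.
\end{lemma}
\begin{proof}
Take $I\in\mathcal D_j$ with $Q(I)>0$ and let $\mathcal X$ be the compact support of $Q$ restricted to $I$. It has positive Lebesgue measure, so $\phi(\mathcal X)$ spans $\mathbb R^r$. Choose $y_1,\dots,y_r\in\mathcal X$ maximizing $|\det\{\phi(y_1),\dots,\phi(y_r)\}|$. These points have disjoint neighborhoods $O_1,\dots,O_r$ on whose product the absolute determinant is at least half this maximum. If $\Pi$ meets every $O_i$, Cramer's rule represents each $\phi(x)$, $x\in\mathcal X$, with coefficients in $[-2,2]$. Hence $F_j\le\sum_i\exp\{-\lambda_jQ(O_i\cap I)\}$ on $\mathcal X\cap I$. Each $Q(O_i\cap I)$ is positive, $\lambda_j$ grows like $\sqrt n$, and there are finitely many cubes.
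\end{proof}

Since $R_i\le F_{i+1}$ once $J>i$, the lemma gives $u_i\to0$ and $R_i(x)\to0$ for each fixed $i$ and $Q$-a.e.\ $x$. Dominated convergence in Lemma~\ref{lem:rem} yields $\mathsf R=o_P(n^{-1/2})$. Dominated convergence in Lemma~\ref{lem:levels} yields
\begin{equation}\label{eq:consistent}
E\{\hat\beta(x)-\beta(x)\}^2+E\{\hat\omega(x)-\omega(x)\}^2\to0\quad\text{for $Q$-a.e.\ }x .
\end{equation}
These expectations are uniformly bounded. By independence given the first folds, the same statements hold for $\hat\beta\hat\omega-\beta\omega$.

As $|\psi|<1$, the truncation is inactive with probability tending to one. On that event,
\begin{equation}\label{eq:linear}
\hat\kappa(\hat\psi-\psi)=\mathbb P_A\{W(\hat\beta-\psi)\}+\mathbb P_B\{\hat\omega(V-W\hat\beta)\}.
\end{equation}
Given the training folds, the right side is a sum of two independent sample means with total mean $-\mathsf R$. Their summands have conditional fourth moments $O_P(1)$, by Lemma~\ref{lem:levels} and independence. The conditional variance of the second summand is at least
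\[
E_B\big[1\{\delta_B>0\}\,\hat\omega^2H^2\Var(Y-\hat\beta D\,|\,X,Z)\big].
\]
By Eq.~\ref{eq:consistent} and Condition 2, this converges in probability to a positive constant. Lyapunov's theorem therefore applies conditionally. The fourth moment bounds also show that the sample variances differ from the conditional variances by $o_P(1)$. Together with $\hat\kappa\to\kappa$ and $\hat\psi\to\psi$ in probability, this proves the first claim.

Under Condition 3, $P_B\ll Q$ and $P_A\ll Q_A\ll Q$. By Eq.~\ref{eq:consistent} and consistency of the bounded fits $\hat m_z,\hat\mu_z$, the summands in Eq.~\ref{eq:linear} converge in $L_2$ to $\kappa\Gamma_A$ and $\kappa\Gamma_B$, which have mean zero. The conditional Chebyshev inequality gives $\hat\psi-\psi=\mathbb P_A\Gamma_A+\mathbb P_B\Gamma_B+o_P(n^{-1/2})$. Averaging over the five rotations replaces these fold means by full-sample means, which proves the second claim. \qed

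\subsection{Proof of Theorem \ref{thm:neg} and of Theorem \ref{thm:rate}, Part 3}

\paragraph{The plug-in estimator.} Use Eq.~\ref{eq:pseudo} with all fits equal to zero. In study B, regress $V$ and $W$ on $X$ by least squares over piecewise polynomials of degree $\lceil s\rceil-1$ on a grid of side $h$, and truncate the fits $\hat\gamma,\hat\delta$ to $[-1,1]$. For bounded responses and any covariate law, truncated least squares over a $p$-dimensional space has expected squared $L_2$ error at most $Cp\log N/N$ plus eight times the squared approximation error (Gy\"orfi et al., Theorem 11.3).\citep{gyorfi} Here this is $C(h^{-d}\log N/N+h^{2s})$. Put $\tilde\beta=\rat(\hat\gamma,\hat\delta)$. By Assumption 5 and Eq.~\ref{eq:ratio},
\[
\int|\tilde\beta-\beta|\,dQ_A\le L\int\delta_B|\tilde\beta-\beta|\,dP_B\le2L\int\big(|\hat\gamma-\gamma_B|+|\hat\delta-\delta_B|\big)\,dP_B .
\]
Estimate $\psi$ by applying $\rat$ to the study A sample means of $W\tilde\beta(X)$ and $W$. With $h\asymp(\log N/N)^{1/(2s+d)}$, Eq.~\ref{eq:ratio} gives the upper bound in Theorem~\ref{thm:neg}.

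\paragraph{A family of laws.} The lower bounds come from one construction. It combines the coupled sign perturbations of Robins et al.\ with the moment matching used for non-smooth functionals.\citep{robins09,lns,cai}

In both studies, let $X$ be uniform and $e=1/2$. A subject is a complier with probability $\delta_g(X)$ and is otherwise equally likely to be an always-taker or a never-taker. All potential outcomes are Bernoulli$(1/2)$, except that $Y(1)$ is Bernoulli$\{1/2+\beta(X)\}$ for the compliers of study B. Thus $\gamma_A=0$ and $\gamma_B=\beta\delta_B$. Given $X$, the density of $(Z,D,Y)$ relative to the uniform law on $\{0,1\}^3$ is
\begin{equation}\label{eq:lik}
1+\delta_g(X)(2Z-1)(2D-1)+4\gamma_g(X)ZD(2Y-1).
\end{equation}
Taking $\delta_A=\delta_B=1/2$ and $\beta=\pm cN^{-1/2}$ with $c$ small gives two experiments at total variation distance at most $1/2$. This proves the $N^{-1/2}$ bound in Theorem~\ref{thm:rate}.

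For the other bounds, fix a smooth $\delta_0$ with values in $[0,1/2]$ and positive integral that vanishes on $[0,1/2]^d$. Fix smooth functions $0\le\varphi\le\chi\le1$, compactly supported in $(0,1)^d$, with $\int\varphi>0$ and $\chi=1$ on the support of $\varphi$. Divide $[0,1/2]^d$ into $k=(2h)^{-d}$ cubes of side $h$, and let $\varphi_i,\chi_i$ be the rescaled copies on cube $i$. For amplitudes $\tau,\alpha_1,\alpha_2\in(0,1/2]$ and parameters $t_i\in[0,1]$ and $\xi_i,\zeta_i\in\{-1,1\}$, set
\[
\delta_B=\delta_0+\tau\sum_it_i\varphi_i,\qquad \beta=\alpha_1\sum_i\xi_i\chi_i,\qquad \omega=1+\alpha_2\sum_i\zeta_i\chi_i,\qquad \delta_A=\omega\delta_B .
\]
These laws belong to $\mathcal P$ when $L$ is large enough. On cube $i$,
\[
\delta_B=\tau t_i\varphi_i,\qquad \gamma_B=\tau\alpha_1t_i\xi_i\varphi_i,\qquad \delta_A=\tau(t_i+\alpha_2t_i\zeta_i)\varphi_i .
\]
All three are linear in $\vartheta_i=(t_i,t_i\xi_i,t_i\zeta_i)$, whereas
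\begin{equation}\label{eq:theta}
\theta=\tau\alpha_1h^d\Big(\int\varphi\Big)\sum_i(t_i\xi_i+\alpha_2t_i\xi_i\zeta_i).
\end{equation}

\begin{lemma}\label{lem:prior}
For each integer $M\ge1$, there are two laws of $(t,\xi,\zeta)$ under which $\vartheta$ has the same moments through total degree $M$, while $E_\pm(t\xi)=0$ and $\pm E_\pm(t\xi\zeta)\ge1/(2M^2)$.
\end{lemma}
\begin{proof}
A polynomial $p$ of degree at most $M$ satisfies Markov's inequality $|p'(0)|\le2M^2\sup_{[0,1]}|p|$. The function $t$ therefore has distance at least $1/(2M^2)$ from the span of $t^2,\dots,t^M$ in $C[0,1]$. By the Hahn--Banach and Riesz theorems, some signed measure $\nu$ of total variation one annihilates this span and has $\int t\,d\nu\ge1/(2M^2)$. Draw $t$ from $|\nu|$, let $\xi$ be an independent fair sign, and set $\zeta=\pm\xi\,(d\nu/d|\nu|)(t)$. The mean of $t^{i}(t\xi)^{j}(t\zeta)^{l}$ can depend on the choice of $\pm$ only if $j$ and $l$ are both odd. It then equals $\pm\int t^{i+j+l}d\nu$ with $i+j+l\ge2$, which vanishes through degree $M$. The other two claims follow directly from the construction.
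\end{proof}

Draw the parameters independently across cubes from either law. This defines two mixtures for the observed data.

\begin{lemma}\label{lem:tv}
If $18N\tau^2h^d\le\log N$ and $M=\lceil8\log N\rceil$, the mixtures are at total variation distance at most $kN^{-4}$.
\end{lemma}
\begin{proof}
Condition on all covariates, whose law is the same under both mixtures. The cubes are then independent, and subjects outside them have the same law. If cube $i$ contains $N_i$ subjects, Eq.~\ref{eq:lik} shows that its likelihood is $\prod_{l\le N_i}\{1+\tau S_l(\vartheta_i)\}$. Each $S_l$ is linear in $\vartheta_i$, is bounded by $3$, and has mean zero under the uniform law. Expand the product over subsets of subjects. Terms for distinct subsets are orthogonal, and those for subsets of size at most $M$ have equal prior means. The squared $L_2$ distance between the two mixture densities is thus at most $4\sum_{q>M}\binom{N_i}{q}(3\tau)^{2q}$. Since $E\binom{N_i}{q}\le(2Nh^d)^q/q!$, its expectation is at most
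\[
4\sum_{q>M}\frac{(\log N)^q}{q!}\le4\sum_{q>M}\exp(-q)\le4N^{-8}.
\]
Total variation is at most half the $L_2$ distance. Summing over the $k$ cubes proves the lemma.
\end{proof}

Suppose that $\alpha_2\sqrt k/M^2\to\infty$. By Eq.~\ref{eq:theta}, Chebyshev's inequality, and $0<\kappa\le1$,
\[
\pm\psi\ge\Delta:=c\,\tau\alpha_1\alpha_2/M^2
\]
with probability tending to one under the respective priors. If the distance between the mixtures also tends to zero, any estimator misses the sign of $\psi$ with probability at least $1/2-o(1)$ under one of them. The minimax risk is then at least $\Delta/2$. It remains to choose the amplitudes. In the first two cases, $M=\lceil 8\log N\rceil$ and the constant in $h$ is small enough for Lemma~\ref{lem:tv}; note that $k=O(N)$.

\begin{enumerate}
\item For Theorem~\ref{thm:neg}, Part 1, take $\alpha_1=\alpha_2=1/2$, $\tau=h^s/2$, and $h\asymp(\log N/N)^{1/(2s+d)}$. The regressions are $m_z=\{1+(2z-1)\delta_g\}/2$ and $\mu_z=1/2+z\gamma_g$, which lie in $\mathcal H^s$ for large $L$. We obtain $\Delta\asymp h^s/\log^2N$.
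\item For Theorem~\ref{thm:rate}, Part 3, we may assume $a+b<d/2$, since otherwise the $N^{-1/2}$ bound suffices. Take $\tau=1/2$, $\alpha_1=h^a/2$, $\alpha_2=h^b/2$, and $h^d\asymp\log N/N$. Then $\beta\in\mathcal H^a$ and $\omega\in\mathcal H^b$ for large $L$, and $\alpha_2\sqrt k/M^2\to\infty$ because $b<d/2$. We obtain $\Delta\asymp h^{a+b}/\log^2N$.
\item For Theorem~\ref{thm:neg}, Part 2, take $m_z^0=\{1+(2z-1)\delta_0\}/2$, $\mu_z^0=1/2$, $\tau=\varepsilon$, $\alpha_1=\alpha_2=1/2$, and $M=1$. Let $h\to0$ with $N$ fixed. The conditional mixtures coincide unless two subjects share a cube, an event of probability at most $4N^2h^d\to0$. We obtain $\Delta\asymp\varepsilon$. \qed
\end{enumerate}

\subsection{Proof of Corollary \ref{cor:ips}}

Condition on the first folds. The conditional means of $W,V$ differ from $\delta_g,\gamma_g$ by functions $\rho_W,\rho_V$ bounded by $2K$. Direct calculation gives $|\rho_W|\le L|\hat e-e|\sum_z|\hat m_z-m_z|$, and likewise for $\rho_V$ with $\mu_z$. Both therefore have $L_2(P_g)$ norm $O_P(N^{-1/2})$.

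After rounding, each value $(w,v)\in\{-8K,8K\}^2$ has probability at least $49/256$ given $X$. Subtract $\{w\rho_W(X)+v\rho_V(X)\}/(16K)^2$ from that probability. The result is a law $P^*$ with conditional probabilities at least $17/256$ and conditional means exactly $\delta_g,\gamma_g$. The proof of Parts 1 and 2 of Theorem~\ref{thm:rate} uses only these means and the bound on the pseudo-outcomes, so it applies under $P^*$. The likelihood ratio of the actual sample to the $P^*$ sample has second moment at most
\[
\exp\Big\{CN\sum_g\big(\|\rho_W\|_{L_2(P_g)}^2+\|\rho_V\|_{L_2(P_g)}^2\big)\Big\}=O_P(1).
\]
By Cauchy--Schwarz, bounds in probability transfer from $P^*$ to the actual law. \qed

\subsection{Computation of the Signed Averages}\label{sec:comp}

Fix an evaluation point $x$. Minimizing $\sum|c_y|$ subject to the equality in Eq.~\ref{eq:cover} is a linear program, and our tie-breaking rule amounts to one small perturbation of its costs, common to all subsets of the sample. Almost surely, any $r$ of the vectors $\phi(x),\phi(X_1),\phi(X_2),\dots$ are linearly independent. Whenever the program is feasible, its solution is therefore a non-degenerate vertex supported on a set $\mathcal B$ of $r$ points.

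This solution is optimal for $S\supseteq\mathcal B$ exactly when $S$ avoids the set $\mathcal V(\mathcal B)$ of sample points with a negative reduced cost. The subsets selecting $\mathcal B$ thus have total weight
\[
\prod_{i\in\mathcal B}\pi_jW_i\prod_{i\in\mathcal V(\mathcal B)}(1-\pi_jW_i)
\]
in Eq.~\ref{eq:thin}. Summing over the $O(n^r)$ sets $\mathcal B$ that cover $x$ gives $1-\hat F_j(x)$. For each term of $\hat G_j(x)$, only sets $\mathcal B$ containing the added response point contribute, and the same formula applies with that point's factor omitted. The total number of operations is polynomial in $N$.

\end{document}
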